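\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof for the Competitive Secretary Problem\\ with Deferred Selections and Random Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the secretary game of Ezra, Feldman and Kupfer under random tie-breaking. In this game $k$ agents observe the relative ranks of $n\ge k$ randomly ordered awards, and an award may be selected at any time until someone receives it. Their main theorem gives a time-threshold strategy that guarantees a winning probability of $\frac1k$, forms a subgame perfect equilibrium, and yields at least $\frac{k-1}{k}$ of the optimal welfare in expectation. We give a short proof. A single conservation identity replaces their four coupled recurrences, and a direct count gives the better welfare ratio $\frac{k}{k+1}$. The argument also determines all subgame perfect equilibria. The original uniqueness statements need three small corrections, which we supply.
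\end{abstract}

\section{Introduction}

In the secretary problem, awards appear one by one in random order, and a decision maker who wants the best of them must accept or reject each on the spot~\cite{Ferguson}. One reason for such haste is that a rival may take an award that is left waiting.

\paragraph{Competing Agents.}
Ezra, Feldman and Kupfer~\cite{EFK} put the rivals into the model and removed the deadline. Each of $k$ agents receives one award, and awards stay available until they are assigned. An agent cares about her place among the $k$ agents: she maximizes the probability of finishing first, then that of finishing second, and so on.

For random tie-breaking, they prove that a simple threshold strategy is an equilibrium with nearly optimal welfare. Their proof tracks the probabilities of first and second place in four kinds of states. It verifies closed-form bounds on these probabilities by a double induction with seven base cases and ten inductive inequalities. We show that this computation can be avoided.

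\subsection{Our Results and Techniques}

We prove the following form of Theorems 3.1 and 3.2 of~\cite{EFK}.\footnote{Statement numbers and comparisons refer to the arXiv version of~\cite{EFK}. We do not treat its separate results on ranked tie-breaking.}

\begin{theorem*}[Theorems~\ref{thm:main} and~\ref{thm:welfare}]
Suppose that $2\le k\le n$, agents observe only relative ranks, and ties are broken uniformly at random. The time-threshold strategy $\sigma$ of~\cite{EFK} guarantees a vector of place probabilities that is lexicographically at least $(\frac1k,\ldots,\frac1k)$, whatever the other agents do. The profile $(\sigma,\ldots,\sigma)$ is a subgame perfect equilibrium (SPE), and its expected welfare is at least $\frac{k}{k+1}$ times the sum of the top $k$ awards. The SPEs are exactly the profiles in which a lone remaining agent plays optimally and, apart from two explicit cases of indifference, everyone follows $\sigma$ at all other histories.
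\end{theorem*}

The uniqueness statements in Theorem 3.1 of~\cite{EFK} are false if read literally. They overlook some indifferences, as well as deviations at histories that are never reached. Remark~\ref{rem:corrections} gives the counterexamples, and we prove the corrected statements.

\paragraph{Equilibria.}
Imagine stopping the competition, waiting for all the awards, and raffling the best unassigned ones among the $\ell$ agents who have none. Let $V$ be the resulting utility of one such agent. Now give the best award so far, if it is available, to one of them before the raffle. This does not change the \emph{set} of places that the $\ell$ agents occupy. So if $T$ is the utility of the taker and $R$ that of each of the rest, then
\[
T+(\ell-1)R=\ell V .
\]
An agent who selects when $T$ is better than $R$, and passes when it is worse, therefore keeps at least $V$. An opponent who takes any other award only helps her. These guarantees add up to everything there is to share, so they determine the equilibria. The identity holds for all $k$ places at once, and we never need a formula for the probability of any place but the first.

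\paragraph{Welfare.}
If $L$ agents are still waiting when the first of the top $k$ awards arrives, they collect at least the sum of the first $L$ top awards to arrive. Those are a uniformly random sample of the top $k$, and a short count gives $\E[L]\ge k-\frac{k}{k+1}$. This replaces both the exponential estimates and the monotonicity argument of~\cite{EFK}.

\subsection{Related Work}

\paragraph{Competing Agents.}
The model and the strategy are due to~\cite{EFK}, whose proof is the only earlier one we know. We also keep several of its ideas: comparing $\frac tn$ with $\frac{n-t}{n(\ell-1)}$, settling equality by the second place, deriving uniqueness from a guarantee, and counting best-so-far awards before the first top-$k$ arrival. Competition with immediate decisions was studied earlier by Immorlica, Kleinberg and Mahdian~\cite{IKM} and by Karlin and Lei~\cite{KL}. Gensbittel, Pizarro and Renault~\cite{GPR} study two agents with recall who maximize expected value under a known distribution.

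\paragraph{Fair Division.}
Claiming a piece once it is worth a $\frac1\ell$ share of what remains is the moving-knife rule of Dubins and Spanier~\cite{DS}. Our argument can be read as that rule applied to a cake made of places. The step from guarantees to equilibria is the standard one for constant-sum games. The proofs below use no result from any of these papers.

\subsection{Paper's Structure}
Section~\ref{sec:model} defines the game. Section~\ref{sec:random} contains both proofs, and Section~\ref{sec:discussion} closes with two questions.

\section{Model}\label{sec:model}

There are $n$ non-negative awards $y_1\ge\cdots\ge y_n$, with equal values ordered in a fixed way, and $k$ agents. We assume $2\le k\le n$; a single agent just waits and takes $y_1$. The awards arrive in uniformly random order $v_1,\ldots,v_n$. As in the classical problem, and as the analysis in~\cite{EFK} presumes, agents observe only relative ranks. Hence, given any history at time $t\le n$, the awards that have arrived form a uniformly random $t$-subset.

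An agent is \emph{active} until she receives an award. An award is \emph{available} if it has arrived and is unassigned. In round $t$, after $v_t$ arrives, the active agents simultaneously either pass or select an available award. Each selected award goes to a uniformly random agent among those who selected it. After time $n$, rounds continue without arrivals while anyone is active. A \emph{history} $h$ records the relative ranks and assignments seen before the selections of a round. We write $t$ for its time and $\ell$ for its number of active agents. Strategies may be randomized.

An agent takes place $r$ if her award is the $r$th best among those assigned. An agent who passes forever takes no place. The utility $p^i(S)\in\mathbb{R}^k$ of agent $i$ under a profile $S$ lists her probabilities of taking places $1,\ldots,k$, and $p^i(S\mid h)$ is her utility in the subgame starting at $h$. Utilities are compared in the lexicographic order $\succeq$. Such inequalities can be added and averaged, and the result is strict if a term of positive weight is strict. Since each place is taken at most once,
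\begin{equation}\label{eq:total}
\sum_{i=1}^k p^i(S\mid h)\preceq(1,\ldots,1).
\end{equation}
The \emph{welfare} is the sum of the assigned awards, and $\OPT=y_1+\cdots+y_k$.

\paragraph{Equilibrium notions.}
A profile $S$ is an SPE if $p^i(S\mid h)\succeq p^i(S_i',S_{-i}\mid h)$ for every history $h$, agent $i$ and strategy $S_i'$.

\section{Random Tie-Breaking}\label{sec:random}

For $t<n$, the \emph{candidate} is the best award so far if it is available; otherwise there is no candidate. For $t\ge n$, the candidate is the best available award. In these terms, the strategy $\sigma$ of~\cite{EFK} reads:
\begin{itemize}
\item If there is a candidate, select it when $t>n/\ell$, or when $t=n/\ell$ and $\ell\le2$.
\item In every other case, pass.
\end{itemize}
A history with $\ell\ge2$ is \emph{free} if it has a candidate, $t=n/\ell$, and either (i) $t=1$, or (ii) $\ell=2$ and the second best award so far is available. At a free history, passing and selecting the candidate are both \emph{allowed}. At any other history with $\ell\ge2$, only the move of $\sigma$ is allowed. The remaining moves at histories with $\ell\ge2$ are \emph{forbidden}.

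The best that a lone active agent can do, for every arrival order, is to wait for all the awards and take the best available one. An agent \emph{errs} if she makes a forbidden move, or if she is left alone and fails to obtain the place that this would give her. A strategy is \emph{proper} if it errs with probability zero in every subgame.

The strategy $\sigma$ is proper. So is every strategy in the class $\mathcal S_i$ of~\cite{EFK}, which modifies $\sigma$ by permitting either move in case (ii) and by letting a lone agent take the candidate early.

Our benchmark is the following \emph{lottery}: make no further selections, wait for all $n$ awards, and give the $\ell$ best unassigned awards to the $\ell$ active agents in uniformly random order. The \emph{value} $u^i(h)$ of agent $i$, active or not, is her utility if the lottery is run from $h$. We define her value just after the assignments of a round in the same way. Values are conditional probabilities, so revealing the next award does not change their expectation. The lottery fills every place, so
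\begin{equation}\label{eq:values}
\sum_{i=1}^k u^i(h)=(1,\ldots,1).
\end{equation}
At the start of the game, every value is $(\frac1k,\ldots,\frac1k)$ by symmetry.

\begin{theorem}\label{thm:main}
Let $S$ be a profile, $i$ an agent and $h$ a history.
\begin{enumerate}
\item[(a)] If $S_i$ is proper, then $p^i(S\mid h)\succeq u^i(h)$. In particular, $p^i(S)\succeq(\frac1k,\ldots,\frac1k)$.
\item[(b)] If all strategies in $S_{-i}$ are proper, then $p^i(S\mid h)\preceq u^i(h)$, strictly if $i$ errs with positive probability in the subgame at $h$. In particular, if she errs with positive probability in the whole game, then $p^i(S)\prec(\frac1k,\ldots,\frac1k)$.
\item[(c)] $S$ is an SPE if and only if all its strategies are proper.
\end{enumerate}
\end{theorem}

By (a) and (b), the proper strategies are exactly those that guarantee the value in every subgame.

We prepare the proof with three lemmas. At a history $h$, let $V$ be the common value of the active agents. If $\ell\ge2$ and there is a candidate, suppose that it alone is assigned. Let $T$ be the resulting value of its taker, and $R$ that of each remaining active agent. By symmetry, neither depends on who the taker is.

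\begin{lemma}[Conservation]\label{lem:conservation}
If agent $j$ is inactive at $h$, then $p^j(S\mid h)\succeq u^j(h)$ for every $S$. If $\ell\ge2$ and there is a candidate, then
\begin{equation}\label{eq:conservation}
T+(\ell-1)R=\ell V.
\end{equation}
\end{lemma}

\begin{proof}
Fix the entire arrival order and an inactive agent $j$. Let $m$ be the number of unassigned awards, present or future, that are better than hers. However play continues, at most $\min(\ell,m)$ active agents overtake her, and in the lottery exactly that many do. This proves the first claim.

Now assign the candidate and then run the lottery. If the candidate is better than her award, she is overtaken by $1+\min(\ell-1,m-1)=\min(\ell,m)$ agents. If it is worse, then it is not the best so far, so $t\ge n$ and $m=0$. Either way her place is unchanged. As this holds for every inactive agent, the $\ell$ active agents share the same set of places as before, which gives~\eqref{eq:conservation}.
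\end{proof}

If anyone is active, then $y_1$ ends up assigned in the lottery, so finishing first means holding $y_1$. At time $t<n$, it has arrived with probability $t/n$. Thus, with $\ell'\ge1$ agents active, the first coordinate of a value is
\begin{equation}\label{eq:first}
\begin{cases}
t/n & \text{for an agent holding the best award so far},\\
1/\ell' & \text{for an active agent, if that award is available},\\
(1-t/n)/\ell' & \text{for an active agent, if it is not}.
\end{cases}
\end{equation}

\begin{lemma}[Threshold]\label{lem:threshold}
Let $\ell\ge2$ and suppose there is a candidate. At a free history, $T=R$. At any other history, $T\succ R$ if $\sigma$ selects and $T\prec R$ if $\sigma$ passes.
\end{lemma}

\begin{proof}
If $t\ge n$, the taker gets the best of the $\ell$ places at stake, so $T\succ R$. If $t<n$, then $T_1=t/n$ and $R_1=(1-t/n)/(\ell-1)$, so $T_1-R_1$ has the sign of $t-n/\ell$. Only $t=n/\ell$ remains, where $T_1=R_1=1/\ell$.
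\begin{itemize}
\item If $t=1$, then $\ell=k=n$. All awards get assigned and $v_1$ has a uniformly random rank, so $T=R=(\frac1k,\ldots,\frac1k)$.
\item If $t\ge2$ and $\ell=2$, only one agent can overtake the taker, so $T=(\frac12,\frac12,0,\ldots,0)$. Hence $T\succeq R$, with equality exactly when the other active agent is sure to finish in the top two. She is sure to if the second best award so far is available. Otherwise she fails whenever $y_1$ and $y_2$ have both arrived, which has positive probability.
\item If $t\ge2$ and $\ell\ge3$, at least two agents enter the lottery, so finishing second means holding $y_2$. This award has arrived with probability $1/\ell$, and may have done so without being the candidate. So $T_2<1/\ell$. If it has not arrived, it is raffled, so $R_2\ge(1-1/\ell)/(\ell-1)=1/\ell$. Hence $T\prec R$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}[One round]\label{lem:round}
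Let $\ell\ge2$, and fix the moves of all active agents. If the move of agent $i$ is allowed, then her expected value after the round is $\succeq V$. The inequality is strict if some opponent's move is forbidden.
\end{lemma}

\begin{proof}
If everyone passes, her value stays $V$ and no move is forbidden. Suppose next that the candidate is the only selected award, and let $\lambda$ be the probability that $i$ receives it. By~\eqref{eq:conservation}, her expected gain is
\[
\lambda T+(1-\lambda)R-V=\Bigl(\lambda-\frac1\ell\Bigr)(T-R).
\]
Apply Lemma~\ref{lem:threshold}. If $T\succ R$, she selects, so $\lambda\ge1/\ell$, strictly if an opponent passes. If $T\prec R$, she passes, so $\lambda=0$ and the gain is $\succ0$. If $T=R$, the gain is zero and no move is forbidden.

It remains to show a strict gain when some opponent selects a non-candidate. If $t\ge n$, then $V$ is uniform on $\ell$ places. Agent $i$ competes for the candidate in a group of fewer than $\ell$ agents, so she gets the best of these places with probability above $1/\ell$.

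If $t<n$, compare with the round in which all selections of non-candidates are replaced by passes. There the first coordinate of her expected value is at least $V_1$, as we just proved. The actual round treats the best award so far in the same way and leaves fewer agents active. By~\eqref{eq:first}, this strictly raises her first coordinate if she stays active. If she receives the candidate, it stays $t/n$, or becomes $1$ if nobody is left. So we are done unless she receives the candidate with certainty. In that case $V_1=1/\ell$, and $t\ge2$ because two different awards were selected. Since her move is allowed, either $t/n>1/\ell$, or $\ell=2$ and she wins outright. Either way her first coordinate exceeds $V_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We prove slightly more:
\begin{quote}
$(*)$ If $S_i$ is proper, then $p^i(S\mid h)\succeq u^i(h)$. The inequality is strict if, with positive probability, an opponent makes a forbidden move while $i$ is active.
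\end{quote}
If $i$ is inactive, this is Lemma~\ref{lem:conservation}. If she is alone, it is the definition of a proper strategy. Otherwise, average Lemma~\ref{lem:round} over the moves at $h$ and apply $(*)$ to the next history. This is an induction on $\max(n-t,0)+\ell$, which drops in the round because from time $n$ on she selects.

(b) By (a), every opponent $j$ gets at least $u^j(h)$. By~\eqref{eq:total} and~\eqref{eq:values}, this leaves at most $u^i(h)$ for $i$. If she makes a forbidden move with positive probability, then some opponent active at that moment gains strictly by $(*)$, so $i$ loses strictly. If she errs with positive probability when alone, then playing optimally when alone would strictly improve her utility and still leave it at most $u^i(h)$.

(c) If all strategies are proper, then in each subgame agent $i$ gets at least $u^i(h)$ by (a), and no deviation gives her more by (b). Conversely, let $S$ be an SPE. Any agent can switch to $\sigma$, so $p^j(S\mid h)\succeq u^j(h)$ for all $j$ and $h$. By~\eqref{eq:total} and~\eqref{eq:values}, equality holds throughout. In particular, a lone agent does not err. If some agent made a forbidden move at some $h$ with positive probability, then by $(*)$ another active agent $j$ would get strictly more than $u^j(h)$ by switching to $\sigma$, a contradiction.
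\end{proof}

\begin{remark}\label{rem:corrections}
Theorem 3.1 of~\cite{EFK} asserts that the strategies in $\mathcal S_i$ are the only ones that guarantee $(\frac1k,\ldots,\frac1k)$, and the only ones played in an SPE. Three corrections are needed, and Theorem~\ref{thm:main} incorporates them.
\begin{enumerate}
\item A lone agent may have more optimal moves than $\mathcal S_i$ permits. Let $k=2$, $n=3$ and $v_1<v_2<v_3$. If her opponent holds $v_1$, then at time $3$ she wins with $v_2$ as well as with $v_3$.
\item If $n=k\ge3$, then selecting $v_1$ at time $1$ is as good as passing. This is case (i) of a free history, which $\mathcal S_i$ omits.
\item A deviation affects the guarantee only in subgames in which it can occur. For $k=2$ and $n=4$, an agent who follows $\sigma$ through time $2$ never reaches time $3$ with both agents active. Changing her move there does not affect her utility in the whole game.
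\end{enumerate}
\end{remark}

We turn to welfare. The next theorem covers the SPE $(\sigma,\ldots,\sigma)$, and every profile from the classes $\mathcal S_i$.

\begin{theorem}\label{thm:welfare}
If all agents play proper strategies and a lone agent selects only candidates, then the expected welfare is at least $\frac{k}{k+1}\OPT$, and hence at least $\frac{k-1}{k}\OPT$.
\end{theorem}

\begin{proof}
Only candidates are assigned, and none before time $s=\lceil n/k\rceil$. Let $z_1,\ldots,z_k$ be the top $k$ awards in order of arrival. Let $M$ be the number of awards that precede $z_1$, and $A$ the number of awards assigned in the first $M$ rounds. Each of the other $n-k$ awards precedes $z_1$ with probability $\frac1{k+1}$, so $\E[M]\le\frac{n}{k+1}$.

If $M<s$, then $A=0$. Given $M=m\ge s$, the first $m$ awards are in uniformly random relative order. Each of the $A$ awards is the best so far at some time in $[s,m]$, so
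\[
\E[A\mid M=m]\le1+\sum_{t=s+1}^m\frac1t\le\frac ms .
\]
Therefore $\E[A]\le\E[M]/s\le\frac{k}{k+1}$.

Let $G$ be the set of the $k-A$ awards assigned after round $M$, and let $Z=\{z_1,\ldots,z_{k-A}\}$. We claim that every $g\in G\setminus Z$ is better than every $z\in Z\setminus G$. Indeed, $z$ is never assigned, so it suffices to show that $z$ has arrived when the candidate $g$ is assigned. From time $n$ on this is clear. Before time $n$, the award $g$ is the best so far at a time when $z_1$ has arrived. So $g=z_r$ for some $r>k-A$, and $z$ came earlier.

Since $|G|=|Z|$, the welfare is at least the sum of $Z$. The order of the top $k$ awards among themselves is independent of the first $M$ rounds, so $\E[z_r\mid A]=\OPT/k$ for each $r$. The expected welfare is thus at least
\[
\bigl(k-\E[A]\bigr)\frac{\OPT}{k}\ge\frac{k}{k+1}\OPT. \qedhere
\]
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

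Under random tie-breaking, the active agents divide a fixed set of places, and the threshold $n/\ell$ is the moment at which the candidate becomes worth an equal share. Two questions remain natural.
\begin{itemize}
\item Example 1 of~\cite{EFK} shows that, for large $n$, a welfare loss of order $\OPT/k$ can occur. What is the exact worst-case ratio of $(\sigma,\ldots,\sigma)$?
\item Lemma~\ref{lem:conservation} does not use the tie-breaking rule, but Lemma~\ref{lem:round} needs equal chances in a tie. Is there a similar benchmark for weighted or ranked tie-breaking?
\end{itemize}

\end{document}
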